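# CAN FLOW MATCHING BE AUTOREGRESSIVE? THE ZEROS OF FLOW-DISENTANGLED FEATURE IMPORTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow-Disentangled Feature Importance (FDFI) passes importance from latent coordinates to features through the squared Jacobian of a flow-matching map. Unlike the Jacobian of an optimal transport map, this matrix need not be symmetric. We ask whether it can be one-way: can a group of features be generated from its own latent coordinates alone and still depend on the other features? For finite Gaussian mixtures, with arbitrary means and covariances, we prove that it cannot. The flow map is block triangular only when the two blocks are independent. The proof continues the flow to complex time, where the final denoising step becomes too large for the earlier steps to cancel. Triangularity is nevertheless always approached: for every law with finite variance, the flow map converges to the Knothe–Rosenblatt map as the feature scales separate. This limit also identifies the null hypothesis of FDFI. For a Gaussian mixture in almost every system of units, a feature has zero importance exactly when the predictor ignores its entire independent block.

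## 1 INTRODUCTION

A test of feature importance can be interpreted only if one knows when the importance is zero. Disentangled Feature Importance (Du et al., 2025) writes the features as $X=G(Z)$, where $Z$ has independent coordinates, scores each $Z_j$, and passes the score to $X_l$ with weight $(\partial X_l/\partial Z_j)^2$. Chen, Guo & Du (2026) introduced FDFI by taking $G$ to be the flow-matching map. They test whether the resulting scores vanish, and they read dependent groups of features from heatmaps of the sensitivity matrix

$$W_{lj}:=\mathbb E\big[(\partial X_l/\partial Z_j)^2\big].$$

Both uses depend on what a zero of $W$ means.

Split the features into groups $A$ and $B$, and suppose that the block $W_{AB}$ vanishes, so that $X_A$ is a function of $Z_A$. For a smooth optimal transport map, symmetry of the Jacobian gives $W_{BA}=0$, and the groups are independent. For the autoregressive Knothe–Rosenblatt map with $A$ generated first, $W_{AB}=0$ holds for every distribution. The flow-matching Jacobian is a time-ordered product of noncommuting matrices, so neither argument applies. The hypothesis also concerns only the endpoint of the flow. Influence of $Z_B$ on $X_A$ acquired at one time could be undone later.

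We show that such cancellation is never exact for Gaussian mixtures, the class for which Chen, Guo & Du (2026, Theorem B.1) verify that the flow is well defined.

### 1.1 SUMMARY OF CONTRIBUTIONS

**No one-way influence.** For every finite Gaussian mixture, $W_{AB}=0$ is equivalent to independence of $X_A$ and $X_B$ (Theorem 3.1). No genericity, separation or smallness is assumed. The strongly connected components of $W$ are therefore the independent blocks of $X$ (Corollary 3.2).

**An autoregressive limit.** For any law with finite second moment, separating the feature scales drives the flow map to the Knothe–Rosenblatt map (Theorem 3.3). No density is required.

**The null hypothesis of FDFI.** For a Gaussian mixture in almost every system of units, $W$ has no zero inside an independent block (Theorem 3.4). This determines exactly which features have zero importance (Corollary 3.5).

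### 1.2 RELATED WORK

**Structure of the flow map.** With a Gaussian source, flow matching (Lipman et al., 2023) yields the heat-flow map of Kim & Milman (2012). It agrees with optimal transport for Gaussian targets (Khrulkov et al., 2023), but not in general (Lavenant & Santambrogio, 2022). Hertrich et al. (2025) study its invariances and its velocity for Gaussian mixtures, and Rezvan et al. (2026) use flow Jacobians to probe dependence. We know of no earlier theorem that derives independence from a one-sided zero pattern of this map.

**Triangular limits and null hypotheses.** The closest precedent for Theorem 3.3 is Carlier et al. (2010), who obtain the Knothe–Rosenblatt map from optimal transport with anisotropic costs; see also Baptista et al. (2025). Their argument uses optimality, which the flow map lacks. The idea that staggered noise levels interpolate between diffusion and autoregression appears in B. Chen et al. (2024). Our proof of Theorem 3.4 uses the link between triangular maps and Markov structure (Spantini et al., 2018), and its almost-everywhere form resembles faithfulness theorems for graphical models (Meek, 1995). Raskutti et al. (2026) compare other notions of null importance.

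**Exponentially small terms.** Moving to the complex plane to expose terms that are invisible to a real asymptotic expansion is a classical idea (Ilyashenko, 1991; Kruskal & Segur, 1991). We adapt it to prove Theorem 3.1.

## 2 PRELIMINARIES

### 2.1 FLOW-DISENTANGLED FEATURE IMPORTANCE

Let $X\in\mathbb R^d$ have finite second moment, and let $\xi\sim\mathcal N_d(0,I)$ be independent of $X$. Flow matching solves

$$\frac{d}{dt}U_t=v_t(U_t),\qquad U_0=Z\sim\mathcal N_d(0,I),\qquad v_t(u)=\mathbb E[X-\xi\mid(1-t)\xi+tX=u].\tag{1}$$

A *flow map* is a map $G$ such that $U_1=G(Z)$ for an absolutely continuous solution whose law at each time is that of $(1-t)\xi+tX$. It is the map written $T^{-1}$ in the definition of FDFI, and we identify $X$ with $G(Z)$.

**Assumption A1** (Gaussian mixture). *$X$ has law $\sum_k w_k\,\mathcal N_d(m_k,\Sigma_k)$, a finite sum of distinct components with $w_k>0$ and $\Sigma_k\succ0$.*

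Under Assumption A1, the velocity is a convex combination of affine fields with analytic weights. Hence $G$ is unique and is a real-analytic diffeomorphism. The entry $W_{lj}\in[0,\infty]$ is zero exactly when $\partial_jG_l\equiv0$.

Let $f$ be the Bayes predictor of an outcome $Y$ under a loss $\ell\ge0$, and let $Z^{(j)}$ be $Z$ with its $j$th coordinate resampled. Put $\Delta_j=\frac12[\ell(Y,f(G(Z^{(j)})))-\ell(Y,f(G(Z)))]$. With the convention $\infty\cdot0=0$, the importance of $X_l$ is

$$\phi_{X_l}=\sum_{j=1}^d\mathbb E\Big[\mathbb E[\Delta_j\mid Z_{-j}]\,\big(\partial_jG_l(Z)\big)^2\Big].\tag{2}$$

### 2.2 BLOCKS, UNITS AND TRIANGULAR MAPS

The *independent blocks* of $X$ form the finest partition of the features into mutually independent groups. A *system of units* is a matrix $D=\mathrm{diag}(D_1,\dots,D_d)$ with $D_i>0$. We write $G_D$, $W^D$ and $\phi^D$ for the objects built from $DX$. Changing units does not change the blocks.

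Let $\Phi$ be the standard normal distribution function, and let $F_i(\cdot\mid x_{<i})$ be the distribution function of $X_i$ given $X_{<i}=x_{<i}$. The *Knothe–Rosenblatt map* $K$ is defined recursively by

$$K_i(z)=F_i^{-1}\big(\Phi(z_i)\mid K_{<i}(z)\big).$$

## 3 ZEROS OF THE SENSITIVITY MATRIX

### 3.1 ONE-WAY INFLUENCE IMPLIES INDEPENDENCE

**Theorem 3.1** (Triangular rigidity). *Under Assumption A1, for every partition of the features into nonempty groups $A$ and $B$,*

$$W_{AB}=0\quad\Longleftrightarrow\quad X_A\text{ and }X_B\text{ are independent}\quad\Longleftrightarrow\quad W_{BA}=0.$$

The proof starts the flow at a distant point $\rho\theta$, chosen so that one mixture component dominates after a short initial period. The Jacobian then factors into an early part and a late part. For real $\rho$, the late cross-derivative is exponentially small. If the two parts cancel, the early cross-derivative is exponentially small too, and it stays so when $\rho$ is rotated in the complex plane. For dependent groups, however, the late cross-derivative loses almost all of its decay near a critical angle. The two parts therefore cannot cancel.

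**Corollary 3.2** (Block recovery). *Under Assumption A1, draw an arrow $j\to l$ whenever $W_{lj}>0$. The strongly connected components of this graph are the independent blocks, and no arrow joins different blocks.*

Thus every arrow lies on a directed cycle. Apart from self-loops, the graph is acyclic only when all features are independent.

### 3.2 THE KNOTHE–ROSENBLATT LIMIT

The next result does not use Assumption A1.

**Theorem 3.3** (Autoregressive limit). *Let $\mathbb E\|X\|^2<\infty$. Along any sequence of units with $D_{i+1}/D_i\to0$ for all $i<d$, and for any corresponding flow maps,*

$$\mathbb E\big\|D^{-1}G_D(Z)-K(Z)\big\|^2\to0.$$

For a dependent Gaussian mixture, the rescaled flow map thus comes arbitrarily close to a triangular map without ever being one.

The theorem also gives a weaker form of rigidity for every law with finite second moment. If $(G_D)_A$ depends only on $z_A$ for *all* $D$, then $X_A$ and $X_B$ are independent. Indeed, ordering $B$ first makes $K_B$ a function of $z_B$, while $K_A$ is a limit of functions of $z_A$.

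### 3.3 THE NULL HYPOTHESIS OF FDFI

**Theorem 3.4** (Generic zero pattern). *Under Assumption A1, there is a closed Lebesgue-null set $\mathcal D\subset(0,\infty)^d$ such that, for $D\notin\mathcal D$, $W^D_{lj}>0$ if and only if $j$ and $l$ lie in the same independent block.*

**Corollary 3.5** (Null features). *Suppose also that the Bayes risk is finite and that the conditional risk has an almost surely unique minimizer. For $D\notin\mathcal D$, we have $\phi^D_{X_l}=0$ if and only if $f(X)$ is almost surely a function of the features outside the block of $l$.*

The set $\mathcal D$ depends on neither the outcome nor the loss. Outside it, all features in one block share the same null hypothesis.

## 4 EXAMPLES

**Dependence without correlation.** Let $X\sim\frac12\mathcal N_2(0,I)+\frac12\mathcal N_2(0,\mathrm{diag}(2,3))$. The features are uncorrelated, so a linear whitening map gives diagonal weights. They are dependent, so Theorem 3.1 gives $W_{12},W_{21}>0$ in all units.

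**Exceptional units exist.** Let $M$ be the $3\times3$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. For $X\sim\mathcal N_3(0,M^2)$, the flow map is $z\mapsto Mz$. There is one block, yet $W_{13}=0$. The null set in Theorem 3.4 therefore cannot be removed.

**Importance travels along chains.** Let $X\sim\mathcal N_3(0,M)$ and $Y=X_1$, with squared loss. The feature $X_3$ is independent of $Y$, both marginally and given the other features. Corollary 3.5 still gives it positive importance in almost all units.

**Replication acts as rescaling.** Let $(X_1,X_2)$ be standardized Gaussian features with correlation $\varrho$. Let $Y=X_2$ with squared loss, and replace $X_1$ by $k$ copies. After a rotation, the copies become the single feature $\sqrt kX_1$. Hence $X_2=a_k\bar Z+b_kZ_2$, where $\bar Z$ is the normalized sum of their latent coordinates. Theorem 3.3 gives $(a_k,b_k)\to(\varrho,\sqrt{1-\varrho^2})$, so

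$$\phi_{X_2}=a_k^4/k+b_k^4\to(1-\varrho^2)^2.$$

For $0<|\varrho|<1$, this is below the leave-one-covariate-out importance $1-\varrho^2$. The triangular limit thus matters even for standardized features.

## 5 CONCLUSION

For Gaussian mixtures, the flow-matching Jacobian shares a basic property with optimal transport: a zero off-diagonal block certifies independence. In generic units, the FDFI null hypothesis is a statement about a whole independent block.

We have not proved Theorem 3.1 for arbitrary laws in fixed units, since its proof uses the finiteness of the mixture. We also leave open whether $W_{lj}=0$ implies $W_{jl}=0$ in exceptional units when $d\ge3$. All results concern the population flow.

# Appendix

**Organization.** Appendix A proves Theorem 3.1 and Corollary 3.2. Appendix B proves Theorem 3.3. Appendix C proves Theorem 3.4 and Corollary 3.5.

**Notation.** We write $\nabla_A$ for the gradient in the coordinates $A$, and $\nabla^2_{AB}$ for the corresponding block of the Hessian. Transposes involve no complex conjugation.

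## A TRIANGULAR RIGIDITY

We use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). Let $\mathcal O\subset\mathbb C$ be a bounded domain containing a nondegenerate compact segment $\mathcal I$ and a compact set $\mathcal K$. There is $\beta>0$ such that every holomorphic $\psi$ with $|\psi|\le1$ on $\mathcal O$ satisfies

$$\sup_{\mathcal K}|\psi|\le\big(\sup_{\mathcal I}|\psi|\big)^{\beta}.\tag{3}$$

### A.1 A REFERENCE COMPONENT

Divide $U_t$ by $\sqrt{t^2+(1-t)^2}$ and use the time $r=t/\sqrt{t^2+(1-t)^2}$. This leaves $G$ unchanged. The interpolant becomes $rX+\sqrt{1-r^2}\,\xi$, with density

$$p_r=\sum_kw_k\,\mathcal N(rm_k,C_k(r)),\qquad C_k(r)=I+r^2(\Sigma_k-I).$$

By Tweedie's formula, the velocity is $r^{-1}(x+\nabla\log p_r(x))$.

Label one component $0$ and substitute $x=rm_0+C_0^{1/2}y$. For any nondegenerate Gaussian $\nu=\mathcal N(m_\nu,\Sigma_\nu)$, its log-density ratio to component $0$ at time $r$ is

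$$Q_\nu(r,y)=-\tfrac12y^\top M_\nu(r)y+b_\nu(r)^\top y+c_\nu(r),$$

where

$$M_\nu=C_0^{1/2}C_\nu^{-1}C_0^{1/2}-I,\qquad b_\nu=rC_0^{1/2}C_\nu^{-1}(m_\nu-m_0).$$

The coefficients are holomorphic in $r$ near $[0,1]$, with $M_\nu,c_\nu=O(r^2)$ and $b_\nu=O(r)$. Put $h=\sum_k(w_k/w_0)e^{Q_k}$. The flow becomes

$$\frac{dy}{dr}=V(r,y):=\frac1rC_0(r)^{-1}\frac{\nabla h}{h},\qquad y(0)=z,\qquad G(z)=m_0+\Sigma_0^{1/2}y(1).\tag{4}$$

The field $V$ is holomorphic wherever $h\ne0$, including at $r=0$.

For $\nu$ other than the reference, let $n_\nu=1$ if $\Sigma_\nu=\Sigma_0$ and $n_\nu=2$ otherwise. This is the degree of $Q_\nu$ in $y$.

**Lemma A.1** (Dominant component). *There are a choice of reference component and a nonempty open set $\Theta\subset\mathbb R^d$ with the following property. For $\theta\in\Theta$ and $k\ne0$, the leading term in $\rho$ of $Q_k(r,\rho\theta)$ is $-(\rho\varphi_k(r))^{n_k}$, where $\varphi_k$ is holomorphic near $[0,1]$, $\varphi_k(0)=0$, and $\varphi_k'>0$ on $[0,1]$.*

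*Proof of Lemma A.1.* Let $I_0$ contain all components. Inductively, let $\lambda_i$ be the maximum of $e^\top\Sigma_ke$ over $k\in I_{i-1}$ and unit vectors $e\perp e_1,\dots,e_{i-1}$. Let $e_i$ attain it, and set

$$I_i=\{k\in I_{i-1}:\Sigma_ke_i=\lambda_ie_i\}.$$

The orthogonal complement of $e_1,\dots,e_{i-1}$ is invariant under each $\Sigma_k$ with $k\in I_{i-1}$, so $I_i$ is nonempty. The components in $I_d$ share one covariance. Among them, take as reference the one whose mean is lexicographically largest in the basis $(e_i)$. Let $\theta=\sum_i\epsilon^ie_i$ with $\epsilon>0$ small.

If $k\in I_d\setminus\{0\}$, put $\varphi_k=-b_k^\top\theta$. Then $\varphi_k'=(m_0-m_k)^\top C_0^{-3/2}\theta$, which is positive on $[0,1]$ for small $\epsilon$.

If $k\in I_{i-1}\setminus I_i$, then $M_k$ annihilates $e_1,\dots,e_{i-1}$. Let $\pi$ be the spectral measure of $\Sigma_k$ at $e_i$. It is supported on $(0,\lambda_i]$ and is not concentrated at $\lambda_i$. With $s=r^2$,

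$$e_i^\top M_ke_i+1=\int\frac{1+s(\lambda_i-1)}{1+s(\lambda-1)}\,\pi(d\lambda),\qquad \partial_s\,e_i^\top M_ke_i=\int\frac{\lambda_i-\lambda}{(1+s(\lambda-1))^2}\,\pi(d\lambda)>0.$$

Hence $q(s)=\frac12\theta^\top M_k\theta$ satisfies $q(0)=0$ and $q'=\frac12\epsilon^{2i}(\partial_se_i^\top M_ke_i+O(\epsilon))>0$ on $[0,1]$. Take $\varphi_k(r)=r\sqrt{q(r^2)/r^2}$.

These finitely many strict inequalities persist on a neighborhood of $\theta$. $\square$

### A.2 PROOF OF THEOREM 3.1

*Proof of Theorem 3.1.* If the groups are independent, (1) splits into two separate equations, so $W_{AB}=W_{BA}=0$. Conversely, suppose that $(\nabla G)_{AB}\equiv0$ and that the groups are dependent. We reach a contradiction in five parts.

Fix $\theta\in\Theta$, then a small $\kappa>0$, then a small $\eta>0$, and let $R\to\infty$. Positive constants $c,C$ may change from line to line but do not depend on $\eta$ or $R$. Constants $c_\eta$ may depend on $\eta$. All estimates hold for $R$ large in terms of $\eta$.

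**Part 1: The flow in complex time.** Let $\zeta\in\mathcal O:=\{\frac12<|\zeta|<2\}$ and $\rho=R\zeta$. Start (4) at $\rho\theta$ and integrate along the three segments

$$0\ \longrightarrow\ \kappa/\zeta\ \longrightarrow\ 1+\kappa/\zeta\ \longrightarrow\ 1.$$

Every point of this path has the form $r=\sigma+u/\rho$ with $\sigma\in[0,1]$ and $u\in[0,\kappa R]$. The three legs are $\sigma=0$, $u=\kappa R$ and $\sigma=1$. For $\|y-\rho\theta\|\le1$ and $k\neq0$,

$$Q_k(r,y)=-(\rho\varphi_k(r))^{n_k}+O\big(1+(R|r|)^{n_k-1}\big).\tag{5}$$

Taylor's formula gives $\rho\varphi_k(r)=\rho\varphi_k(\sigma)+u\varphi_k'(\sigma)(1+O(\kappa))$. Therefore, if $\sigma=0$ or $n_k|\arg\zeta|\le\pi/2$,

$$\operatorname{Re}\big[(\rho\varphi_k(r))^{n_k}\big]\ge c\big(u^{n_k}+(R\sigma)^{n_k}\cos(n_k\arg\zeta)\big).\tag{6}$$

For $n_k=2$ we dropped the cross term, whose real part is nonnegative when $\kappa$ is small.

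*The first leg.* Here (5) and (6) give $|e^{Q_k}|\le Ce^{-cu}$ for every $\zeta\in\mathcal O$. Thus $|h-1|\le\frac12$ once $u$ exceeds a constant $u_0$. For $u\le u_0$, each $Q_k$ converges uniformly to the real number

$$-\tfrac12u^2\theta^\top(\Sigma_0-\Sigma_k)\theta+u(m_k-m_0)^\top\theta.$$

The weights are positive, so $|h|\ge\frac12$ there too.

Since $\nabla Q_k/r=O(1+u)$ and $\nabla^2Q_k/r=O(1)$, we obtain $\|V\|+\|\nabla V\|\le Ce^{-cu}$. Also $|dr|\le2\,du/R$. The solution therefore stays in the unit ball about $\rho\theta$. Its endpoint $\bar y$ and its Jacobian $S$ with respect to the initial point satisfy

$$\bar y=\rho\theta+O(1/R),\qquad S(\zeta)=I+O(1/R).$$

Both are holomorphic on the whole annulus $\mathcal O$, because the equation in the variable $u\in[0,\kappa R]$ depends holomorphically on $\zeta$.

*The last two legs.* For $n\in\{1,2\}$, obtain $h^{(n)}$ from $h$ by deleting the terms with $n_k>n$, so that $h^{(2)}=h$. Continue from $\bar y$ with $h^{(n)}$ in place of $h$, for $\zeta$ in

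$$\mathcal O_\eta=\Big\{\zeta\in\mathcal O:\ |\arg\zeta|<\frac{\pi}{2n}-\frac\eta2\Big\}.$$

By (5) and (6), every retained term with $k\ne0$ satisfies

$$|e^{Q_k}|\le e^{-c_\eta R^{n_k}}.\tag{7}$$

On the second leg, and on both legs when $\zeta$ is real, $c_\eta$ can be replaced by $c$.

The solution thus moves by $O(e^{-c_\eta R})$. The Jacobian $L^{(n)}(\zeta)$ of these two legs is holomorphic on $\mathcal O_\eta$ and equals $I+O(e^{-c_\eta R})$.

For $\zeta\in\mathcal I:=[\frac34,\frac32]$, the path is real, and

$$\nabla G(\rho\theta)=\Sigma_0^{1/2}L^{(2)}S,\qquad L^{(1)}=L^{(2)}+O(e^{-cR^2}).\tag{8}$$

The second relation follows from Grönwall's inequality. The deleted terms and their derivatives are $O(e^{-cR^2})$, and the retained field has bounded first and second derivatives.

**Part 2: The terms that carry dependence.** Letting $R\to\infty$ in (8) gives $(\Sigma_0^{1/2})_{AB}=0$. By symmetry, $\Sigma_0^{1/2}$ is block diagonal, and so is $C_0(r)$. It follows that

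$$(L^{(2)}S)_{AB}=0\quad\text{on }\mathcal I.\tag{9}$$

The reference Gaussian is now a product $\nu_0^A\otimes\nu_0^B$. Call a Gaussian *$A$-pure* if it has the form $\nu^A\otimes\nu_0^B$. Equivalently, $Q_\nu(1,\cdot)$ depends only on $y_A$, and the same then holds at all times. Define *$B$-pure* in the same way.

Let $h_A$ and $h_B$ be the sums of the $A$-pure and $B$-pure terms of $h$, each including the reference term $1$. A product of two such terms corresponds to a Gaussian $\nu^A\otimes\nu^B$. After collecting equal Gaussians,

$$h-h_Ah_B=\sum_\nu\gamma_\nu e^{Q_\nu}.\tag{10}$$

Here the $\nu$ are distinct and not pure, and the $\gamma_\nu$ are nonzero constants. Each $Q_\nu$ is either one $Q_k$ or a sum of two. The sum is nonempty, since otherwise $p_1$ would factorize.

Let $n$ be the smallest degree $n_\nu$ in (10). Delete all terms of degree greater than $n$ from both sides, and drop the superscript $(n)$. Then $h=h_Ah_B+g$, where $g=\sum_\nu\gamma_\nu e^{Q_\nu}$ is nonzero and all its exponents have degree exactly $n$.

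Write $\nabla^2_{AB}e^{Q_\nu}=P_\nu e^{Q_\nu}$, where

$$P_\nu=\nabla_AQ_\nu\,(\nabla_BQ_\nu)^\top+\nabla^2_{AB}Q_\nu.$$

At $r=1$ both gradients are nonzero polynomials, since $\nu$ is not pure. Let $d_A,d_B\in\{0,1\}$ be their degrees.

If $d_A=0$, then $\Sigma_\nu^{-1}-\Sigma_0^{-1}$ is supported on the $BB$ block. In that case $\Sigma_\nu$ is block diagonal with the same $AA$ block as $\Sigma_0$, so the $A$ rows of $M_\nu(r)$ vanish for all $r$. The same holds with $A$ and $B$ exchanged. In particular, $\nabla^2_{AB}Q_\nu=0$ unless $d_A=d_B=1$.

Consequently, $P_\nu(r,\cdot)$ has degree at most $d_\nu:=d_A+d_B$ for all $r$, and its homogeneous part $P_\nu^{\rm top}$ of degree $d_\nu$ at $r=1$ is nonzero.

The list of the $\nu$ does not depend on $\theta$. We may therefore choose $\theta\in\Theta$, outside finitely many proper algebraic sets, so that:

- $P^{\rm top}_\nu(\theta)\ne0$ for every $\nu$;
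- no two of the real polynomials $\rho\mapsto Q_\nu(1,\rho\theta)$ differ by a constant.

**Part 3: The late cross-derivative.** Let $\Gamma$ be the maximum of $\sum_\nu|e^{Q_\nu(r,\bar y)}|$ on the last two legs. The function $\log(h_Ah_B)$ has zero mixed derivative. Hence (7) gives, along the solution,

$$\nabla^2_{AB}\log h=\nabla^2_{AB}\log\Big(1+\frac g{h_Ah_B}\Big)=\nabla^2_{AB}g(r,\bar y)+O(e^{-c_\eta R}\Gamma).$$

Powers of $R$ from differentiation have been absorbed into the exponential.

With $N=\nabla V$, the running Jacobian satisfies $L_{AB}'=N_{AA}L_{AB}+N_{AB}L_{BB}$. On these legs $\|N\|=O(e^{-c_\eta R})$ and $|r|\ge\kappa/2$. Integration gives

$$L_{AB}=\int_{\text{legs }2,3}\frac1r\,(C_0^{-1})_{AA}\sum_\nu\gamma_\nu P_\nu(r,\bar y)\,e^{Q_\nu(r,\bar y)}\,dr+O(e^{-c_\eta R}\Gamma).\tag{11}$$

**Part 4: An upper bound from cancellation.** We use the identity

$$(LS)_{AB}=L_{AA}S_{AB}+L_{AB}S_{BB},\tag{12}$$

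in which $L_{AA}$ and $S_{BB}$ are close to the identity.

On $\mathcal I$, the left side is zero if $n=2$ and $O(e^{-cR^2})$ if $n=1$, by (8) and (9). Also $L_{AB}=O(e^{-cR^n})$ there, by (7) and (11). Hence $S_{AB}=O(e^{-cR^n})$ on $\mathcal I$. Applying (3) entrywise on the annulus $\mathcal O$ gives

$$S_{AB}(\zeta)=O(e^{-cR^n})\quad\text{for all }|\zeta|=1,$$

with $c$ independent of $\eta$.

Now set $\zeta_*=\exp\big(i(\frac\pi{2n}-\eta)\big)$. If $n=2$, then $(LS)_{AB}(\zeta_*)=0$ by the identity theorem. If $n=1$, then (3) on $\mathcal O_\eta$ gives $(LS)_{AB}(\zeta_*)=O(e^{-c_\eta R^2})$, which is eventually smaller than $e^{-R}$. In both cases, (12) yields

$$\|L_{AB}(\zeta_*)\|\le e^{-c_1R^n},\tag{13}$$

where $c_1>0$ does not depend on $\eta$.

**Part 5: A lower bound from the endpoint.** Take $\zeta=\zeta_*$. Since $\bar y=\rho\theta+O(1/R)$, we have $Q_\nu(1,\bar y)=Q_\nu(1,\rho\theta)+O(1)$. Moreover, $\operatorname{Re}\zeta_*^a>0$ for $1\le a\le n$. By the choice of $\theta$, one term, denoted $*$, exceeds every other term in modulus at $r=1$ by a factor of at least $e^{c_\eta R}$. As $\operatorname{Re}\zeta_*^n=\sin(n\eta)$,

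$$|e^{Q_*(1,\bar y)}|\ge e^{-C\eta R^n}.\tag{14}$$

On the second leg every term is at most $e^{-cR^n}$. For small $\eta$, this is exponentially smaller than (14).

For $r$ in a fixed disc about $1$, we have $Q_\nu(r,\bar y)=-\rho^n\psi_\nu(r)+O(R^{n-1})$. Here $\psi_\nu$ is a sum of one or two functions $\varphi_k^n$, so $\psi_\nu'(1)>0$. On the third leg $r=1+u/\rho$, and Cauchy's estimate gives

$$\partial_uQ_\nu=-\rho^{n-1}\big(\psi_\nu'(r)+O(1/R)\big).$$

Since $|\arg\rho^{n-1}|\le\pi/4$ and $\kappa$ is small, the real part is at most $-cR^{n-1}$. Each exponential is therefore largest at $r=1$. It follows that everything in (11), except the third-leg integral of the term $*$, is $O(e^{-c_\eta R})|e^{Q_*(1,\bar y)}|$.

In the remaining integral, substitute $u=v/R^{n-1}$. The ratio $e^{Q_*(r,\bar y)-Q_*(1,\bar y)}$ is bounded by $e^{-cv}$ and tends to $e^{-\zeta_*^{n-1}\psi_*'(1)v}$. The matrix $\rho^{-d_*}P_*(r,\bar y)$ is bounded and tends to $P_*^{\rm top}(\theta)$. Dominated convergence gives

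$$L_{AB}(\zeta_*)=-\frac{\gamma_*\,\rho^{d_*-n}\,e^{Q_*(1,\bar y)}}{\psi_*'(1)}\Big((\Sigma_0^{-1})_{AA}P_*^{\rm top}(\theta)+o(1)\Big).$$

The leading matrix is nonzero. By (14), $\|L_{AB}(\zeta_*)\|\ge cR^{-2}e^{-C\eta R^n}$. This contradicts (13) once $C\eta<c_1$ and $R$ is large.

Thus $W_{AB}=0$ implies independence. Exchanging $A$ and $B$ completes the proof. $\square$

### A.3 PROOF OF COROLLARY 3.2

*Proof of Corollary 3.2.* The flow splits over independent blocks, so no arrow joins two of them. If a block were not strongly connected, it would have a nonempty proper subset $A$ receiving no arrow from outside $A$. Then $W_{A,A^c}=0$. Theorem 3.1 would make $X_A$ independent of all other features, contradicting the minimality of the block. $\square$

## B THE AUTOREGRESSIVE LIMIT

*Proof of Theorem 3.3.* The proof has three parts. All limits are along the given sequence of units.

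**Part 1: Separate clocks and compactness.** Put

$$x_i=\frac{U_{t,i}}{1-t+tD_i},\qquad\tau_i=\frac{tD_i}{1-t+tD_i},\qquad X_i^\tau=(1-\tau_i)\xi_i+\tau_iX_i.$$

The process $x$ runs from $Z$ to $D^{-1}G_D(Z)$ and has the law of $X^\tau$ at each time. It solves

$$dx_i=\mathbb E[X_i-\xi_i\mid X^\tau=x]\,d\tau_i.$$

Parametrize it by $\sigma=\sum_i\tau_i\in[0,d]$, so that $0\le\dot\tau_i\le1$.

The odds $\tau_i/(1-\tau_i)$ are proportional to $D_i$. In any limit, $\tau_{i+1}>0$ therefore forces $\tau_i=1$. Hence $\tau_i(\sigma)\to\min\{1,(\sigma-i+1)_+\}$.

Let $\mathcal E_i(\tau)=\mathbb E\big[\mathbb E[X_i-\xi_i\mid X^\tau]^2\big]\le1+\mathbb EX_i^2$. Then

$$\mathbb E\int_a^b\dot x_i^2\,d\sigma\le\int_a^b\dot\tau_i\,\mathcal E_i(\tau)\,d\sigma.\tag{15}$$

So the processes are tight in $C([0,d];\mathbb R^d)$. Let $x^\infty$ be a subsequential limit in law. By lower semicontinuity of the energy, its paths are absolutely continuous, and $x_i^\infty$ moves only during $[i-1,i]$.

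**Part 2: The limiting energy.** Fix $\sigma=i-1+s$ with $0<s<1$. Let $v_s(\cdot\mid x_{<i})$ be the one-dimensional flow-matching velocity for the law of $X_i$ given $X_{<i}=x_{<i}$.

Conditioning on $(X_{<i},X^\tau_{\ge i})$ instead of $X^\tau$ can only increase $\mathcal E_i$, because $\xi_{<i}$ is independent of the remaining variables. Given $X$, the vector $X^\tau_{\ge i}$ is Gaussian with a nondegenerate limit. Thus $(X,X^\tau_{\ge i})$ converges in total variation to $(X,(1-s)\xi_i+sX_i,\xi_{>i})$.

For a bounded variable $\Psi$ and an observation $O$,

$$\mathbb E\big[\mathbb E[\Psi\mid O]^2\big]=\sup_{|g|\le\|\Psi\|_\infty}\mathbb E[2g(O)\Psi-g(O)^2],$$

and this is continuous in total variation. Apply it to truncations of $X_i-X_i^\tau=(1-\tau_i)(X_i-\xi_i)$, whose truncation errors are uniformly small in $L_2$. We obtain

$$\limsup\mathcal E_i(\tau(\sigma))\le\mathbb E\big[v_s\big((1-s)\xi_i+sX_i\mid X_{<i}\big)^2\big].$$

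Write $y_s=x_i^\infty(i-1+s)$ and $H=x^\infty_{<i}(d)$. The pair $(H,y_s)$ has the law of $(X_{<i},(1-s)\xi_i+sX_i)$. By (15) and the reverse Fatou lemma,

$$\mathbb E\int_0^1\dot y_s^2\,ds\le\mathbb E\int_0^1v_s(y_s\mid H)^2\,ds.\tag{16}$$

**Part 3: Identification of the limit.** Let $\psi'$ be smooth with compact support. Differentiate $\mathbb E[\psi(y_s)\mid H]$, once along the paths and once using the known conditional law. For almost every $s$, this gives

$$\mathbb E[\psi'(y_s)\dot y_s\mid H]=\mathbb E[\psi'(y_s)v_s(y_s\mid H)\mid H].$$

A countable dense family of such $\psi'$ shows that $\mathbb E[\dot y_s\mid H,y_s]=v_s(y_s\mid H)$. Together with (16), this forces $\dot y_s=v_s(y_s\mid H)$ almost everywhere.

The conditional distribution function $F_s$ of $y_s$ given $H$ is $C^1$ on $[0,1)\times\mathbb R$ and satisfies $\partial_sF_s+v_s\partial_yF_s=0$. Hence $F_s(y_s)=\Phi(y_0)$. As $s\uparrow1$, the quantiles of $F_s$ converge at all but countably many levels, and $\Phi(y_0)$ is uniform given $H$. Therefore $y_1=F_i^{-1}(\Phi(y_0)\mid H)$ almost surely.

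Since $y_0=x_i^\infty(0)$, induction on $i$ gives $x^\infty(d)=K(x^\infty(0))$. Thus $(Z,D^{-1}G_D(Z))$ converges in law to $(Z,K(Z))$. The second coordinate always has the law of $X$. Testing it against bounded continuous functions of $Z$ therefore gives weak convergence in $L_2$, and equality of the norms gives strong convergence. $\square$

## C GENERIC UNITS

### C.1 PROOF OF THEOREM 3.4

*Proof of Theorem 3.4.* Entries between different blocks vanish in all units. Fix $j,l$ in the same block. By analytic dependence of solutions on parameters, $\partial_j(G_D)_l(z)$ is real-analytic in $(D,z)$. If it is not identically zero, then $\{D:W^D_{lj}=0\}$ is closed and lies in the zero set of a nonzero analytic function, so it is null. We may then take $\mathcal D$ to be the union of these finitely many sets.

Suppose instead that it vanishes identically. By Theorem 3.3, the Knothe–Rosenblatt map satisfies $\partial_jK_l\equiv0$ for every ordering of the features. We exhibit an ordering for which this fails.

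Let $p$ be the density of $X$, and join $a\ne b$ when $\partial_a\partial_b\log p\not\equiv0$. The density factorizes across a partition exactly when no edge crosses it. The connected components of this graph are therefore the independent blocks.

Take a shortest path $j=i_0,\dots,i_q=l$, and let $O$ contain the remaining features. Order $O$ first and then follow the path. Nonconsecutive vertices of the path are not adjacent, so the path is a Markov chain given $X_O$:

$$p(x)=p(x_O)\,p(x_j\mid x_O)\prod_{s=1}^qp(x_{i_s}\mid x_{i_{s-1}},x_O).\tag{17}$$

Let $H_s$ be the distribution function of the $s$th transition. It is analytic, being a ratio of finite sums built from Gaussian densities and distribution functions. Differentiating the equations $H_s=\Phi(z_{i_s})$ gives

$$\partial_jK_l=\partial_jK_j\prod_{s=1}^q\Big(-\frac{\partial_{i_{s-1}}H_s}{\partial_{i_s}H_s}\Big)\circ K.$$

The factor $\partial_jK_j$ and the denominators are positive. No numerator vanishes identically, since otherwise (17) would remove the edge $\{i_{s-1},i_s\}$. A finite product of nonzero analytic functions is nonzero, and $K$ maps onto $\mathbb R^d$. Hence $\partial_jK_l\not\equiv0$, a contradiction. $\square$

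### C.2 PROOF OF COROLLARY 3.5

*Proof of Corollary 3.5.* Work in units $D\notin\mathcal D$, and let $C$ be the block of $l$. By Theorem 3.4 and analyticity, $\partial_jG_l\ne0$ almost everywhere for $j\in C$. For $j\notin C$, it vanishes identically.

Bayes optimality gives $\mathbb E[\Delta_j\mid Z,Z^{(j)}]\ge0$. By uniqueness of the minimizer, equality holds exactly when $f(G(Z^{(j)}))=f(G(Z))$. So (2) vanishes if and only if resampling any $Z_j$ with $j\in C$ leaves $f(G(Z))$ almost surely unchanged.

Since the latent coordinates are independent, this says that $f(G(Z))$ is almost surely a function of $Z_{C^c}$. The flow maps $Z_{C^c}$ bijectively to $X_{C^c}$, which proves the claim. $\square$
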